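# A Square-Root Law for Gram-Schmidt Feature Extraction and Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data close to a degree-$s$ polynomial image of $k$ latent variables can have order $k^s$ significant principal components. We determine how many linear features an efficient algorithm needs when the polynomial is unknown. We give a Gram-Schmidt type algorithm which, for Gaussian latents, every $s\ge2$ and every $\eta>0$, learns $O(k^{s/2+\eta})$ linear features and a decoder from polynomially many samples in polynomial time. Its error exceeds that of the best polynomial model by an arbitrarily small amount. The polynomial and the noise are arbitrary, and for even $s$ the latent distribution may be arbitrary as well, under a bound on derivatives. The exponent $s/2$ is optimal for statistical query algorithms. In contrast, the Gram-Schmidt algorithms of Yaghooti, Raviv, and Sinopoli can require $\Omega(k^s)$ features with polynomials of any fixed degree. Our upper and lower bounds apply to general models through a single parameter, the largest number of $r$-wise independent signs that correlate with the model. We estimate this parameter by extending the Moore bound from graphs to real polynomials.

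## I. Introduction

Linear dimension reduction replaces a random vector $X\in\mathbb R^d$ by a few features $Z_j=\nu_j^\top X$. In *feature extraction* the $\nu_j$ are arbitrary unit vectors, and in *feature selection* they are standard basis vectors. Principal component analysis (PCA) reconstructs $X$ linearly, so it cannot exploit nonlinear redundancy. If $X=p(U)$, where $U\in\mathbb R^k$ is hidden and $p$ has degree $s$, then PCA may need order $k^s$ features for data with $k$ degrees of freedom.

Building on [2], Yaghooti, Raviv, and Sinopoli [1] introduced Gram-Schmidt Functional Reduction (GFR) and Selection (GFS). These algorithms subtract from $X$ its projection on a family of functions of the current features, typically low-degree polynomials. They then add the direction of largest residual variance. For finite alphabets, [1] bounds the entropy that remains at termination. It does not bound the number of features that GFR and GFS take. Its authors ask which redundancy structures this approach can accommodate, whether finite alphabets are necessary, and how many samples are required.

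We study these questions for polynomial redundancy, the kind used in the synthetic experiments of [1]. The difficulty is that $p$ is unknown, and recovering its coefficients can require exponentially many samples even when $s=2$ [3]. Our algorithm recovers neither $p$ nor $U$.

The main change is in the variables that are substituted into the function family. We use monomials in the *innovations* of earlier features, that is, in their clipped prediction errors. Each new innovation is made orthogonal to all monomials of degree less than $r$ in the earlier ones. Hence the innovations can be rounded to $r$-wise independent signs. A feature is kept only if it is poorly predicted, and this forces its sign to correlate with every good model of the data. Finally, we show that a polynomial model cannot correlate with many more than $k^{s/2}$ such signs.

### A. Our contributions

- We present *Gram-Schmidt Innovation Reduction* (GIR) for **feature extraction** and *Gram-Schmidt Innovation Selection* (GIS) for **feature selection**. Their number of features is at most the *independence dimension* of any model that fits the data. They work from finitely many samples and need only bounded fourth moments (Section III).
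- We prove a Moore bound for real polynomials. It gives $O(k^{s/2+\eta})$ features in polynomial time. For even $s$ it also gives a tradeoff with running time, including $O(k\log k)$ features for quadratic models in quasi-polynomial time (Section IV).
- We prove a statistical query lower bound in terms of the same dimension. The exponent $s/2$ is optimal, and the tradeoff is optimal up to logarithmic factors for $r\le\sqrt k$ (Section V).
- We show that no linear encoder with a polynomial decoder of bounded degree improves on the exponent $s$ of PCA. This covers GFR and GFS with polynomial families (Section VI).

## II. Notations and Preliminaries

### A. Notations

We write $|\cdot|$ for the Euclidean norm of a vector, matrix, or tensor, $\|\cdot\|$ for the operator norm, and $\|\xi\|_2=(\mathbb E\xi^2)^{1/2}$. For $S\subseteq[m]$ let $Y_S=\prod_{j\in S}Y_j$, with $Y_\varnothing=1$. Signs $\sigma\in\{\pm1\}^m$ are *$r$-wise independent* if $\mathbb E\sigma_S=0$ whenever $1\le|S|\le r$. Throughout, $r\ge2$ is even. Constants such as $C_s$ depend only on their subscripts.

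The set $\mathcal V$ of admissible directions is the unit sphere for extraction and the standard basis for selection. Put
$$\|X\|_{\mathcal V}=\max_{\nu\in\mathcal V}\|\nu^\top X\|_2 .$$
Thus $\|X-\hat X\|_{\mathcal V}^2$ is the largest eigenvalue, or the largest diagonal entry, of $\mathbb E[(X-\hat X)(X-\hat X)^\top]$. These are the stopping criteria of GFR and GFS. We fix the scale of the data as follows.

**Assumption 1.** $\mathbb E(\nu^\top X)^4\le1$ for every $\nu\in\mathcal V$.

### B. The Independence Dimension

A *model* is any random vector $P\in\mathbb R^d$ that is jointly distributed with $X$. The noise $X-P$ may depend on $P$ in any way.

**Definition 1.** For $\beta>0$, the *independence dimension* $D_r(P,\beta)$ is the largest $m$ for which there exist $\nu_1,\dots,\nu_m\in\mathcal V$ and $r$-wise independent signs $\sigma\in\{\pm1\}^m$, jointly distributed with a copy of $P$, such that
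$$\mathbb E[\sigma_j\,\nu_j^\top P]\ge\beta\qquad\text{for all }j\in[m].$$

**Example 1.** Let $U$ be uniform on $\{\pm1\}^k$ and $P=(U_aU_b)_{a<b}$. The coordinates indexed by the edges of a graph are $r$-wise independent exactly when the graph has no cycle of length at most $r$. By the Moore bound [4], such a graph has $O(k^{1+2/r})$ edges. Theorem 2 gives the same bound for general quadratic maps.

### C. A Matrix Inequality

We use the noncommutative Khintchine inequality [5]. If $q$ is even, the signs $\sigma_j$ are independent and uniform, and $M=\sum_j\sigma_jK_j$ for fixed matrices $K_j$, then
$$\mathbb E\operatorname{Tr}(MM^\top)^{q/2}\le q^{q/2}\max\Big\{\operatorname{Tr}\Big(\sum_jK_jK_j^\top\Big)^{q/2},\ \operatorname{Tr}\Big(\sum_jK_j^\top K_j\Big)^{q/2}\Big\}.\tag{1}$$
The trace on the left has degree $q$ in $\sigma$, so $q$-wise independence suffices. The next lemma is a matrix form of the degree reweighting in [6].

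**Lemma 1.** *Let $\sigma$ be $r$-wise independent, and let the $K_j$ have at most $N$ rows and columns. For $\lambda>0$ put $V=\lambda I+\sum_jK_jK_j^\top$ and $V'=\lambda I+\sum_jK_j^\top K_j$. Then*
$$\xi=\Big\|V^{-1/2}\Big(\sum_j\sigma_jK_j\Big)V'^{-1/2}\Big\|\qquad\text{satisfies}\qquad\|\xi\|_2\le N^{1/r}\sqrt{r/\lambda}.$$

*Proof.* The matrices $\tilde K_j=V^{-1/2}K_jV'^{-1/2}$ satisfy $\sum_j\tilde K_j\tilde K_j^\top\preceq I/\lambda$, since $V'^{-1}\preceq I/\lambda$. Likewise $\sum_j\tilde K_j^\top\tilde K_j\preceq I/\lambda$. Apply (1) with $q=r$. ∎

## III. Gram-Schmidt Innovation Reduction and Selection (GIR, GIS)

Fix $0<\gamma\le\epsilon\le1$. In this section $R=2/\gamma$ and $\beta=\gamma^3/64$. Let $\operatorname{clip}(z)$ be the point of $[-R,R]$ nearest to $z$, and let $\Phi(z)=\int_0^z\operatorname{clip}(y)\,dy$. We predict a variable $Z$ from a random vector $f$ by minimizing the regularized matching loss [7]
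$$J(a)=\mathbb E\big[\Phi(a^\top f)-\operatorname{clip}(Z)\,a^\top f\big]+\tfrac\lambda2|a|^2 .\tag{2}$$
Like orthogonal projection, this leaves a residual that is nearly orthogonal to $f$. It also keeps the residual bounded.

Algorithm 1 is GIR when $\mathcal V$ is the sphere and GIS when $\mathcal V$ is the standard basis. The alternatives in Lines 1 and 3 overlap, so that they can be decided from samples. When both hold, either may be taken.

> **Algorithm 1: GIR and GIS**
>
> **Input:** $r,\epsilon,\gamma$. **Initialize:** $m\leftarrow0$ and $\hat X\leftarrow0$. **Repeat:**
>
> 1. Either $\|X-\hat X\|_{\mathcal V}\le\epsilon$, and then return; or find $\nu\in\mathcal V$ with $\|\nu^\top(X-\hat X)\|_2\ge\epsilon-\gamma/8$ and set $Z=\nu^\top X$.
> 2. Let $f=(Y_S)_{S\subseteq[m],\,|S|<r}$, let $F$ be its length, and let $\lambda=\beta^2/(256F(m+1)^4)$. Find $a$ with $|\nabla J(a)|\le\lambda$, and set $h=\operatorname{clip}(a^\top f)$.
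> 3. Either $\|Z-h\|_2\le\epsilon-\gamma/4$, and then go to Line 4; or $\|Z-h\|_2\ge\epsilon-\gamma/2$, and then add a feature as follows. Increase $m$, set $\nu_m=\nu$, $Z_m=Z$, and $Y_m=(\operatorname{clip}(Z)-h)/(2R)$, and then set $h\leftarrow Z$.
> 4. Set $\hat X\leftarrow\hat X+(h-\nu^\top\hat X)\nu$.

By induction, the innovation $Y_j\in[-1,1]$ is an explicit function of $Z_1,\dots,Z_j$. Hence $\hat X$ is an explicit function of $Z_1,\dots,Z_m$, which is the decoder. A new data point is encoded by $m$ inner products.

**Theorem 1.** *Under Assumption 1, Algorithm 1 stops after at most $5d/\gamma^2$ updates, with $\|X-\hat X\|_{\mathcal V}\le\epsilon$. For every model $P$ with $\|X-P\|_{\mathcal V}\le\epsilon-\gamma$,*
$$m\le D_r(P,\gamma^3/128).$$
*With probability at least $1-\theta$, the algorithm can be carried out from i.i.d. samples of $X$. The number of samples, the number of arithmetic operations, and the cost of decoding are polynomial in $d$, $1/\gamma$, $1/\theta$, and $(m+1)^r$.*

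The error in Theorem 1 is measured on new data, and the algorithm is not told $P$. The proof rests on the following lemma.

**Lemma 2.** *For $P$ as in Theorem 1, every innovation $Y_j$ satisfies:*

*(a) $\sum_{S\subseteq[j-1],\,|S|<r}|\mathbb E[Y_jY_S]|\le\beta/(16j^2)$.*

*(b) $\mathbb E[Y_j\,\nu_j^\top P]\ge\beta$.*

*Proof of Lemma 2(a).* Consider the iteration that creates $Y_j$. Write $\bar Z=\operatorname{clip}(Z)$, $g=a^\top f$, $h=\operatorname{clip}(g)$, and $\tilde Z=\bar Z-h$, so that $Y_j=\gamma\tilde Z/4$. Differentiating (2) gives
$$\mathbb E[\tilde Zf]=\lambda a-\nabla J(a).\tag{3}$$
Let $a^*$ minimize $J$. For $|z|\le R$ and all $y$ we have $\Phi(y)-zy\ge-z^2/2$. Since $J(a^*)\le J(0)=0$, it follows that $\lambda|a^*|^2\le\mathbb E\bar Z^2\le1$. Strong convexity gives $|a-a^*|\le1$.

Therefore (3) has norm at most $\sqrt\lambda+2\lambda\le3\sqrt\lambda$. By Cauchy-Schwarz, the sum in (a) is at most $\frac{3\gamma}4\sqrt{F\lambda}\le\beta/(16j^2)$. ∎

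*Proof of Lemma 2(b).* Pointwise, $\tilde Z(h-g)\ge0$. Indeed, both factors are nonpositive if $g>R$, both are nonnegative if $g<-R$, and otherwise $h=g$. By (3),
$$\mathbb E[\tilde Zg]\ge\lambda|a|^2-\lambda|a|\ge-\lambda/4\ge-\gamma^2/32 .$$
Writing $\bar Z=\tilde Z+(h-g)+g$, we obtain $\mathbb E[\tilde Z\bar Z]\ge\|\tilde Z\|_2^2-\gamma^2/32$.

Since $|Z-\bar Z|\le Z^2/(4R)$, Assumption 1 gives $\|Z-\bar Z\|_2\le\gamma/8$. Hence $\|\tilde Z\|_2\ge\epsilon-5\gamma/8$ and $\|\bar Z-\nu_j^\top P\|_2\le\epsilon-7\gamma/8$. Consequently,
$$\mathbb E[\tilde Z\,\nu_j^\top P]\ge\|\tilde Z\|_2\big(\|\tilde Z\|_2-\epsilon+\tfrac{7\gamma}8\big)-\tfrac{\gamma^2}{32}\ge\tfrac{3\gamma}8\cdot\tfrac\gamma4-\tfrac{\gamma^2}{32}=\tfrac{\gamma^2}{16}.$$
Multiplying by $\gamma/4$ proves (b). ∎

*Proof of Theorem 1.* Line 4 changes only the component of $X-\hat X$ along $\nu$. It therefore decreases $\mathbb E|X-\hat X|^2$ by at least $(\epsilon-\gamma/8)^2-(\epsilon-\gamma/4)^2\ge\gamma^2/5$. Initially this quantity is at most $d$, which proves termination.

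Given $(X,P)$, draw independent signs $\sigma'_j$ with means $Y_j$. Put $b_S=\mathbb E\sigma'_S=\mathbb EY_S$ for $1\le|S|\le r$. Lemma 2 gives
$$\sum_S|b_S|\le\beta/8,\qquad\mathbb E[\sigma'_j\,\nu_j^\top P]\ge\beta .$$

We remove the remaining bias as in [8]. Form a mixture in which the law of $(\sigma',P)$ has weight $1$. For each $S$ with $b_S\ne0$, add a component of weight $|b_S|$. In this component $\sigma$ is uniform subject to $\sigma_S=-\operatorname{sign}b_S$, and $P$ is independent of $\sigma$ and has its original law. Then normalize the weights.

Each added component cancels one bias and contributes to no other. So the resulting signs are $r$-wise independent, and the law of $P$ is unchanged. Among the added components, only $S=\{j\}$ contributes to $\mathbb E[\sigma_j\nu_j^\top P]$. Since $\|P\|_{\mathcal V}\le2$, this expectation is at least $(\beta-\beta/4)/(1+\beta/8)\ge\beta/2$. Hence $m\le D_r(P,\beta/2)$.

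The implementation from samples is given in Appendix B. ∎

**Example 2 (sparse coding).** Let $P=Ax$, where $A$ has $n$ columns and entries in $[-1,1]$, and $\mathbb E(\sum_a|x_a|)^2\le B^2$. For selection, signs as in Definition 1 satisfy
$$\beta m\le B\,\Big\|\max_a\Big|\sum_j\sigma_jA_{i_ja}\Big|\Big\|_2\le Bn^{1/r}\sqrt{rm}.$$
Thus GIS competes with every such dictionary using $O(B^2rn^{2/r}/\gamma^6)$ coordinates.

## IV. A Moore Bound for Polynomial Models

We now bound the independence dimension of $P=p(U)$, where $U\in\mathbb R^k$ and $p$ is a polynomial map. Our first bound allows dependent latent variables. For instance, $U$ may be the output of any encoder applied to $X$. Let $\nabla^b$ denote the tensor of partial derivatives of order $b$.

**Theorem 2.** *Suppose that $\mathbb E|U|^2\le k$, that $p$ has degree at most $2t$, and that*
$$\sum_{b=0}^t\mathbb E\big|\nabla^b(\nu^\top p)(U)\big|^2\le B^2\qquad\text{for all }\nu\in\mathcal V.\tag{4}$$
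*Then for $0<\beta\le B$ and every integer $\ell$ with $t\le\ell\le k$,*
$$D_r(p(U),\beta)\le C_t\,(B/\beta)^{2t+4}\;r\,(k+1)^{2\ell/r}\,(k/\ell)^t .$$

For Gaussian latents, no hypothesis on derivatives is needed, and odd degrees need not be rounded up.

**Theorem 3.** *Let $U$ be standard Gaussian in $\mathbb R^k$ or uniform on $\{\pm1\}^k$. Let $p$ have degree at most $s$, where $s\ge2$, and let $\|p(U)\|_{\mathcal V}\le B$. If $4$ divides $r$ and $0<\beta\le B$, then*
$$D_r(p(U),\beta)\le C_{s,r}\,(B/\beta)^{s+4}\,k^{s/2+C_s/r}.$$

Together with Theorem 1, these bounds give our main result.

**Corollary 1 (square-root law).** *Suppose that Assumption 1 holds and that $\|X-p(U)\|_{\mathcal V}\le\epsilon-\gamma$ for some $p$ of degree at most $s$, where $s\ge2$.*

*(a) Let $U$ be as in Theorem 3 and fix $\eta>0$. For a constant $r=r(s,\eta)$, Algorithm 1 reaches error $\epsilon$ with*
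$$m\le C_{s,\eta}\,\gamma^{-3s-12}\,k^{s/2+\eta}$$
*features. Its time and sample size are polynomial in $d,k,1/\gamma,1/\theta$.*

*(b) Let $s=2t$, and let $U$ and $p$ be as in Theorem 2, with $s,B,\gamma$ fixed. Then $m=O(rk^{s/2+s/r})$. If $t\log_2(k+1)\le r\le k$, then also*
$$m=O\big(r\,(k\log k/r)^{s/2}\big).$$
*The time and sample size are $\operatorname{poly}(d,1/\theta)\,k^{O(r)}$.*

*Proof.* For (a), apply Theorem 3 with $B=2$. For (b), apply Theorem 2 with $\ell=t$ and with $\ell=\lfloor r/\log_2(k+1)\rfloor$. We may assume $k\ge t$ by adding unused latents. ∎

Small values of $r$ already help. With $r=4$, Line 2 is a cubic regression, and the exponent in (b) falls from $s$ to $3s/4$.

Theorem 3 is proved in Appendix A. To prove Theorem 2, we express each polynomial as a quadratic form on a space of symmetric tensors, following the Kikuchi method [9] in the form of [10]. The new point is that the variance of the resulting matrices, evaluated at the data, is controlled by (4).

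*Proof of Theorem 2.* Take $\sigma$ and $\nu_1,\dots,\nu_m$ as in Definition 1. Put
$$p_j=\nu_j^\top p,\qquad H_j=\sum_{b=0}^t|\nabla^bp_j(U)|^2,\qquad L=8B^2/\beta^2,\qquad\kappa=Lk .$$
Let $\Omega$ be the event that $|U|^2\le\kappa$ and $\sum_jH_j\le LmB^2$. By Markov's inequality, $\Pr(\Omega^c)\le2/L$. Hence $\mathbb E[|p_j(U)|1_{\Omega^c}]\le\beta/2$, and
$$\beta m/2\le\mathbb E\Big[1_\Omega\sum_j\sigma_jp_j(U)\Big].\tag{5}$$

*Homogenization.* Let $T_j$ be the symmetric tensor of order $2t$ on $\mathbb R^{k+1}$ whose associated form equals $p_j(u)$ at $(\sqrt\kappa,u)$, for all $u$. Put $x=(\sqrt\kappa,U)$, and write $T_j[x^i]$ for the contraction of $T_j$ with $i$ copies of $x$. On $\Omega$ we have $\kappa\le|x|^2\le2\kappa$, and
$$|T_j[x^{2t-c}]|\le3^c\sqrt{H_j}\qquad(0\le c\le t).\tag{6}$$
To see this, decompose each $y=(y_0,y')\in\mathbb R^{k+1}$ as
$$y=\frac{y_0}{\sqrt\kappa}\,x+\Big(0,\ y'-\frac{y_0U}{\sqrt\kappa}\Big).$$
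The coefficient of $x$ is a linear functional of $y$ of norm at most $1$. The second summand is a linear map of $y$ of norm at most $\sqrt2$. Expand each of the $c$ free arguments of $T_j[x^{2t-c}]$ in this way. The restriction of $T_j[x^{2t-b}]$ to $\{0\}\times\mathbb R^k$ is $\frac{(2t-b)!}{(2t)!}\nabla^bp_j(U)$, so the total norm is at most $(1+\sqrt2)^c\sqrt{H_j}$.

*The matrices.* View $T_j$ as a symmetric operator on $(\mathbb R^{k+1})^{\otimes t}$. For $S\subseteq[\ell]$ of size $t$, let $T_j^S$ apply it to the factors of $(\mathbb R^{k+1})^{\otimes\ell}$ indexed by $S$. Let $K_j$ be the average of the $T_j^S$. It commutes with permutations of the factors, so we may restrict it to the symmetric tensors. These form a space of dimension $N\le(k+1)^\ell$.

The vector $\phi=|x|^{t-\ell}x^{\otimes\ell}$ satisfies
$$\phi^\top K_j\phi=p_j(U),\qquad|\phi|^2=|x|^{2t},\qquad\langle T_j^S\phi,T_j^{S'}\phi\rangle=|x|^{2c-2t}\,|T_j[x^{2t-c}]|^2,$$
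where $c=|S\cap S'|$. For independent uniform $S$ and $S'$, we have $\Pr(|S\cap S'|=c)\le(t^2/\ell)^c$. Using (6) and $|x|^2\ge\ell$, we obtain on $\Omega$
$$|K_j\phi|^2\le|x|^{-2t}\sum_{c=0}^t\big(9t^2|x|^2/\ell\big)^cH_j\le C_t\,\ell^{-t}H_j .$$

*Conclusion.* Apply Lemma 1 with $\lambda=LmB^2/(\kappa\ell)^t$. Here $V=V'$, and on $\Omega$,
$$\sum_j\sigma_jp_j(U)\le\xi\,\phi^\top V\phi\le\xi\big(\lambda(2\kappa)^t+C_t\ell^{-t}LmB^2\big)\le C_t\,\xi\lambda\kappa^t .$$
By (5), $\beta m\le C_tN^{1/r}\sqrt{rLmB^2(\kappa/\ell)^t}$. Solving for $m$ proves the theorem. ∎

## V. Optimality Among Statistical Query Algorithms

A *statistical query* algorithm [11] accesses the data only through expectations. It submits functions $\varphi$ with values in $[-1,1]$ and receives $\mathbb E\varphi(X)$ up to an adversarial error $\tau$. Its computation is unrestricted. GFS and GIS on binary data are of this type. The next theorem shows that every large family of $r$-wise independent signs is an obstruction to compression by such algorithms.

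**Theorem 4.** *Let $\sigma\in\{\pm1\}^m$ be $r$-wise independent, and let $d=\lfloor m/e^4\rfloor\ge1$. Consider the instances $X=(\omega_i\sigma_{\pi(i)})_{i\in[d]}$, where $\omega\in\{\pm1\}^d$ and $\pi:[d]\to[m]$ is injective. Suppose that an algorithm makes $Q$ queries of tolerance $\tau$ and outputs an arbitrary $L$-bit encoder and an arbitrary decoder. Then for some instance and some valid answers,*
$$\frac1d\,\mathbb E|X-\hat X|^2\ge1-\frac{2L}d-\frac{8Q}{\tau^2}\Big(\frac{e^3r}m\Big)^{r/2}.$$

The proof uses the second moment argument of [12], together with the following estimate.

**Lemma 3.** *For $1\le w\le m/e^4$, the average $b_w$ of $(\mathbb E\sigma_S)^2$ over the sets $S$ of size $w$ is at most $2(e^3r/m)^{r/2}$.*

*Proof.* We may assume $w>r$. Let $\rho$ be the coordinatewise product of two independent copies of $\sigma$, and let $\bar\rho=\frac1m\sum_i\rho_i$. Since $\rho$ is $r$-wise independent, $\mathbb E\bar\rho^{\,r}\le(r/m)^{r/2}$. Moreover $b_w=\mathbb E\,e_w(\rho)/\binom mw$, where $e_w(\rho)$ is the coefficient of $z^w$ in $\prod_i(1+\rho_iz)$.

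For complex $z$, this product has modulus at most $\exp(m|z||\bar\rho|+m|z|^2/2)$. Put $y=\max\{\sqrt{w/m},|\bar\rho|\}$ and apply Cauchy's estimate on the circle $|z|=w/(my)$. Since $\binom mw\ge(m/w)^w$,
$$\frac{|e_w(\rho)|}{\binom mw}\le\min\{1,(e^{3/2}y)^w\}\le(e^3w/m)^{w/2}+(e^{3/2}\bar\rho)^r .$$
The first term decreases in $w$ for $w\le m/e^4$. Taking expectations completes the proof. ∎

*Proof of Theorem 4.* Choose $\omega$ and $\pi$ uniformly, and fix the algorithm's coins. For a query $\varphi$, let $\Delta_\varphi$ be the difference between $\mathbb E\varphi(X)$ and the mean of $\varphi$ on the uniform cube. Expanding $\varphi$ in the Fourier basis gives
$$\mathbb E_{\omega,\pi}\Delta_\varphi^2=\sum_{S\ne\varnothing}\hat\varphi(S)^2\,b_{|S|}\le2(e^3r/m)^{r/2}.$$
Answer each query by its uniform mean whenever this is valid. By Chebyshev's inequality, all $Q$ answers are of this kind except with probability $\theta=2Q\tau^{-2}(e^3r/m)^{r/2}$. When they are, the output is one fixed encoder and decoder.

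We may clip this decoder to $[-1,1]^d$, so that its error per coordinate is at most $4$. Its error averaged over all instances equals its error on uniform $X$. For uniform $X$ with code $Z$, Pinsker's inequality gives
$$\sum_i\mathbb E\big(\mathbb E[X_i\mid Z]\big)^2\le2\sum_iI(X_i;Z)\le2I(X;Z)\le2L .$$
So this error is at least $1-2L/d$ per coordinate. Discarding the exceptional instances costs at most $4\theta$. ∎

Theorem 4 is a worst-case converse to Theorem 1, up to a polynomial change in $\beta$. Suppose that $\sigma$ attains $m=D_r(P,\beta)$ and $\|P\|_{\mathcal V}\le1$. Then $\mathbb E(\sigma_j-\beta\nu_j^\top P)^2\le1-\beta^2$. Hence every instance has a model with this squared error, made of signed and rescaled projections of $P$. Yet squared error $1-\beta^2/2$ requires either $\Omega(\beta^2m)$ bits or $Q/\tau^2=\Omega(\beta^2(m/(e^3r))^{r/2})$. For polynomial models, the obstruction occurs without noise.

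**Corollary 2.** *Fix $s\ge2$, and let $k$ be large and $r\le\sqrt k$. Consider sign-valued data $X=p(U)$, where $U$ is uniform on $\{\pm1\}^k$ and $p$ has degree at most $s$. An algorithm with $Q/\tau^2\le k^{r/8}$ that achieves mean squared error $1/2$ per coordinate on all such data must use $\Omega(r(k/r)^{s/2})$ bits. In particular, polynomially many queries of inverse polynomial tolerance require $\Omega(k^{s/2})$ bits.*

*Proof.* Let $m=\lfloor r(k/r)^{s/2}/(3es^{s/2})\rfloor$. Draw $m$ independent uniform tuples from $[k]^s$, and let $\sigma_j$ be the product of the latents in the $j$th tuple. A product of $w$ of these signs has mean zero unless every index occurs an even number of times. Counting pairings shows that this event has probability at most $(sw/k)^{sw/2}$. Since
$$\sum_{w=1}^r(em/w)^w(sw/k)^{sw/2}\le\sum_{w\ge1}3^{-w}<1,$$
some choice of tuples makes $\sigma$ $r$-wise independent. For large $k$ we have $m/(e^3r)\ge k^{1/3}$, so the last term in Theorem 4 is $o(1)$. ∎

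**Remark 1.** On these instances a selected feature is one bit, so Corollary 2 matches Corollary 1 directly. It also applies to linear features of unlimited precision, once independent $N(0,\zeta^2)$ noise is added to each coordinate. Averaging over the noise turns each query into a query about the signs. Furthermore, $m'$ linear features carry at most $L=\frac{m'}2\log_2(1+\zeta^{-2})$ bits of information about uniform signs, and the proof uses $L$ only through this mutual information.

## VI. Limits of Polynomial Decoders

The decoder of Algorithm 1 is a composition of many low-degree steps. We now show that a single low-degree polynomial cannot replace it, however the directions are chosen.

**Theorem 5.** *For every $r$ there is $b=O(r^{12})$ with the following property. For $s\ge2$ and $k\ge sb$, let $d=\lfloor k/(sb)\rfloor^s$. There is a degree-$s$ polynomial image $X\in\mathbb R^d$ of a standard Gaussian in $\mathbb R^k$, with covariance $I$, such that*
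$$\mathbb E\big(\nu^\top X-g(\nu_1^\top X,\dots,\nu_m^\top X)\big)^2\ge1/2$$
*for all $\nu_1,\dots,\nu_m$, every unit vector $\nu$ orthogonal to them, and every polynomial $g$ of degree at most $r$.*

Thus GFR and GFS, with $\epsilon^2<1/2$ and any polynomial family of fixed degree, take all $d=\Omega(k^s)$ features. By Gaussian hypercontractivity, $3^{-s/2}X$ satisfies Assumption 1. So GIR and GIS reach any fixed error on the same data with $O(k^{s/2+\eta})$ features.

*Proof.* Let $W_1,\dots,W_b\in\mathbb R^d$ be independent, each a tensor product of $s$ independent standard Gaussian vectors of dimension $\lfloor k/(sb)\rfloor$. Put $X=\sum_i\lambda_iW_i$, with weights chosen as follows.

Let $n=2r^2$ and $\Lambda=1/(2\sqrt n)$. The first $n$ weights are $\lambda_i=i\Lambda/n$, and their squares sum to at most $1/4$. The remaining $n'=(640r^6)^2$ weights have a common value $\mu>0$, chosen so that $\sum_i\lambda_i^2=1$. Thus $b=n+n'$ and $3/4\le n'\mu^2\le1$.

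Write $G(X)$ for the predictor and $\xi_i=\nu^\top W_i$. For a polynomial $G$ of degree at most $r$, the cumulant expansion reads
$$\mathbb E[\xi_iG(X)]=\sum_{q=0}^r\frac1{q!}\big\langle\operatorname{cum}(\xi_i,\underbrace{X,\dots,X}_q),\ \mathbb E\nabla^qG(X)\big\rangle .$$
By independence, the $q$th cumulant tensor here is $\lambda_i^q$ times a tensor that does not depend on $i$. The term $q=0$ vanishes because $\mathbb E\xi_i=0$. The term $q=1$ equals $\lambda_i\nu^\top\mathbb E\nabla G$, which vanishes because $G$ is constant along $\nu$. Hence $\mathbb E[\xi_iG]=c(\lambda_i)$ for one polynomial $c$ of degree at most $r$, with $c(0)=c'(0)=0$.

The $\xi_i$ are orthonormal, so Bessel's inequality gives
$$\mathbb E(\nu^\top X-G)^2\ge\sum_i(\lambda_i-c(\lambda_i))^2.\tag{7}$$
Suppose that this sum is less than $1/2$. Then $|c|\le2$ on the grid $0,\lambda_1,\dots,\lambda_n$. Let $M=\max_{[0,\Lambda]}|c|$. Markov's inequality for polynomials gives $|c'|\le nM/\Lambda$ on $[0,\Lambda]$. Every point of the interval is within $\Lambda/(2n)$ of the grid, so $M\le2+M/2$, that is, $M\le4$.

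A second application gives $|c''|\le4n^2/\Lambda^2=128r^6$. Since $\mu\le\Lambda$, it follows that $|c(\mu)|\le64r^6\mu^2\le\mu/10$. The last $n'$ terms of (7) then sum to at least $0.81\cdot\frac34>\frac12$, a contradiction. ∎

## VII. Literature Review

Linear encoders with polynomial decoders also appear in model reduction, as polynomial manifolds [13], [14]. Theorem 5 applies to them. Bensalah, Nouy, and Soffo [15] use adaptively composed polynomial decoders, the closest precedent for the form of ours. We know of no earlier bound like Corollary 1 for these methods.

Chen, Li, Li, and Zhang [3] learn the parameters of polynomial images of Gaussians, which is a stronger goal than compression. They treat smoothed quadratic maps in sufficiently high dimension, and smoothed low-rank maps of odd degree. Corollary 1 needs no non-degeneracy or rank assumption, and it tolerates arbitrary noise.

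Hazan and Ma [16] proposed judging an unsupervised learner against the best encoder and decoder in a class, and we follow that viewpoint. For a different class, spectral autoencoders with a regularity condition, they learn nonlinear codes of length $O(k^4)$, or $O(k^2)$ under stronger assumptions. Their dictionary result, obtained by sum-of-squares methods for average absolute error, anticipates the rate in Example 2.

For binary features, Hu et al. [17] bound the number of greedily selected features in terms of the dual VC dimension. Their sample bound for the greedy learner is exponential in that dimension. Definition 1 replaces shattering by $r$-wise independence in order to account for efficiency.

Kikuchi matrices were used for the hypergraph Moore bound and for semirandom XOR refutation in [18], [6]; see also [19]. Guruswami, Lyu, and Yuan [20] showed that such refutation needs only limited independence. These works concern monomials and local functions, whereas Theorems 2 and 3 concern dense real polynomials. Barak et al. [21] give distinguishing attacks on known quadratic maps. Reductions from supervised learning to refutation appear in [22], [23]. Theorem 1 is in their spirit, but its algorithm runs no refutation procedure and does not know the polynomials involved.

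## VIII. Discussion and Future Work

For degree-$s$ redundancy in $k$ Gaussian or uniform Boolean latents, PCA and bounded-degree polynomial decoders can need order $k^s$ features. Orthogonalizing against innovations lowers the exponent to $s/2$, up to an arbitrarily small loss. Efficient statistical query algorithms cannot lower it further on this class.

This optimality is in the worst case, and particular distributions may admit fewer features. We have not optimized the dependence on $\gamma$, bounded the Lipschitz constant of the decoder, or tested the algorithm on data. For odd $s$, it remains open whether the exponent $s/2$ holds for arbitrary latent distributions, and whether the tradeoff of Corollary 1(b) holds for growing $r$.

## Appendix A: Proof of Theorem 3

The main step is the following bound. Let $t\ge1$ and $n=k^t$. Let $u$ be standard Gaussian in $\mathbb R^k$. Let each of $v,w\in\mathbb R^n$ be a tensor product of $t$ standard Gaussian vectors, with all $2t+1$ vectors independent. We write $a\lesssim b$ for $a\le C_{t,r}k^{C_t/r}b$.

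**Lemma 4.** *Let $4$ divide $r$, and let $\sigma$ be $r$-wise independent and jointly distributed with $(u,v,w)$. Put $T_j=\mathbb E[\sigma_j\,u\otimes v\otimes w]$. Then $W:=\sum_j|T_j|^2\lesssim n\sqrt k$.*

We use the Cauchy-Schwarz argument for tensors of odd order, as in [24]. For dense tensors, it requires two overlapping flattenings to have small norm simultaneously. Step 2 arranges this. That step was suggested by the weak monotonicity of quantum entropy [25], but does not rely on it.

*Proof.* Regard $T=(T_j)_j$ as a tensor with four modes, named $j,u,v,w$. For such a tensor $\Theta$ and a set $\alpha$ of modes, let $G_\alpha(\Theta)$ be the Gram matrix of the rows of the flattening whose rows are indexed by $\alpha$. Its trace is $|\Theta|^2$. Removing a mode from $\alpha$ takes the partial trace over that mode. Put $L=8r(kn)^{2/r}\lesssim1$. We may assume that
$$W\ge4Ln\sqrt k.\tag{8}$$

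*Step 1: Large singular values carry little weight.* Let $\Pi$ be an orthogonal projection of rank $\rho$ on the modes $uv$. Put $x=\Pi(u\otimes v)$, $K_j=\mathbb E[\sigma_jxw^\top]$, and $W_0=|\Pi T|^2$. Then $W_0=\mathbb E[x^\top(\sum_j\sigma_jK_j)w]$.

If $W_0>0$, apply Lemma 1 with $\lambda=W_0/(\rho+n)$. Both $\mathbb Ex^\top Vx$ and $\mathbb Ew^\top V'w$ are at most $2W_0$, and $x$ and $w$ are independent. Cauchy-Schwarz gives $W_0\le2W_0\|\xi\|_2$, so $\lambda\le L/2$. Thus
$$|\Pi T|^2\le L(\rho+n)/2 .$$

Now let $\Pi$ be the spectral projection of $G_{uv}(T)$ for the eigenvalues above $L$. Since $L\rho\le|\Pi T|^2$, we get
$$\operatorname{rank}\Pi\le n,\qquad|\Pi T|^2\le Ln,\qquad\|G_{uv}(T-\Pi T)\|\le L.\tag{9}$$
Define $\Pi'$ on the modes $uw$ in the same way, and put $A=T-\Pi T-\Pi'T$. By (8) and (9), $\langle T,A\rangle\ge W/2$ and $|A|^2\le4W$.

*Step 2: Reweighting controls both flattenings.* Write $\operatorname{Tr}_u$ for the partial trace over $u$, and define
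$$\begin{aligned}
\Gamma_u&=(W/k)I+G_u(T-\Pi T)+G_u(T-\Pi'T),\\
\Gamma_v&=I+\operatorname{Tr}_u\Pi+G_v(\Pi'T),\\
\Gamma_w&=I+\operatorname{Tr}_u\Pi'+G_w(\Pi T).
\end{aligned}$$
Then $\operatorname{Tr}\Gamma_u\le3W$, and $\operatorname{Tr}\Gamma_v,\operatorname{Tr}\Gamma_w\lesssim n$. Let $\tilde A=(\Gamma_u\otimes\Gamma_v\otimes\Gamma_w)^{-1/2}A$. We claim that
$$\|G_{uv}(\tilde A)\|,\ \|G_{uw}(\tilde A)\|\le(\sqrt L+1)^2\,k/W.\tag{10}$$

By symmetry, it suffices to treat the flattening with rows $uv$. The weight on $u$ contributes a factor of at most $\sqrt{k/W}$ to its norm. After weighting $v$ and $w$, the part $T-\Pi T$ has norm at most $\sqrt L$ by (9).

For the other part, take an orthonormal basis $(Q_c)$ of the range of $\Pi'$, viewed as matrices with rows $u$ and columns $w$. The flattening of $\Pi'T$ is $\sum_cQ_c\otimes N_c$, for matrices $N_c$ with rows $v$ and columns $j$. These satisfy
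$$\sum_cQ_c^\top Q_c=\operatorname{Tr}_u\Pi'\preceq\Gamma_w,\qquad\sum_cN_cN_c^\top=G_v(\Pi'T)\preceq\Gamma_v .$$
For any matrices, the factorization $Q_c\otimes N_c=(I\otimes N_c)(Q_c\otimes I)$ gives
$$\Big\|\sum_cQ_c\otimes N_c\Big\|^2\le\Big\|\sum_cN_cN_c^\top\Big\|\,\Big\|\sum_cQ_c^\top Q_c\Big\| .$$
Applied to $Q_c\Gamma_w^{-1/2}$ and $\Gamma_v^{-1/2}N_c$, this bounds the norm of the weighted part by $1$, and (10) follows.

*Step 3: A fourth moment.* For a four-mode tensor $\Theta$, define the random $k\times k$ matrix
$$H_\Theta(v)=\sum_j\Theta_j(\cdot,v,\cdot)\,\Theta_j(\cdot,v,\cdot)^\top .$$
Wick's formula offers three pairings for each of the $t$ factors of $v$. One takes a partial trace, one matches the indices of the two copies, and one matches them after a transposition. Hence $\mathbb E|H_\Theta(v)|^2$ is a sum of $3^t$ inner products, each between some $G_{u\alpha}(\Theta)$ and a partial transpose of it, where $\alpha$ is a set of factors of $v$. Therefore
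$$\mathbb E|H_\Theta(v)|^2\le3^t\max_\alpha|G_{u\alpha}(\Theta)|^2.\tag{11}$$

We apply (11) to two tensors.

- For $\Theta_1=\Gamma_u^{-1/2}(T-\Pi T)$ we have $G_u(\Theta_1)\preceq I$, so every $G_{u\alpha}(\Theta_1)$ has trace at most $k$. If $\alpha\ne\varnothing$, at most $t-1$ factors are traced out, so $\|G_{u\alpha}(\Theta_1)\|\le k^{t-1}\cdot Lk/W\le1$.
- For $\Theta_2=\Gamma_u^{-1/2}\Pi'T$, every $G_{u\alpha}(\Theta_2)$ has trace at most $Lnk/W\le\sqrt k$.

In both cases, (11) is at most $3^tk$. Put $\tilde v=\Gamma_v^{1/2}v$ and $\tilde w=\Gamma_w^{1/2}w$. Since $\Gamma_w\succeq I$,
$$0\preceq H_{\tilde A}(\tilde v)\preceq H_{\Theta_1-\Theta_2}(v)\preceq2H_{\Theta_1}(v)+2H_{\Theta_2}(v).$$
The same Wick expansion gives $\mathbb E|\tilde v|^4\le3^t(\operatorname{Tr}\Gamma_v)^2$. Thus
$$\mathbb E|H_{\tilde A}(\tilde v)|^2\lesssim k,\qquad\mathbb E|\tilde v|^4\lesssim n^2,\tag{12}$$
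and the corresponding bounds hold for $w$.

*Step 4: Squaring.* Let $y_j=\tilde A_j(\cdot,\tilde v,\tilde w)\in\mathbb R^k$. Then
$$W/2\le\langle T,A\rangle=\mathbb E\Big\langle\Gamma_u^{1/2}u,\ \sum_j\sigma_jy_j\Big\rangle ,$$
so Cauchy-Schwarz gives $W\le12\,\mathbb E|\sum_j\sigma_jy_j|^2$. The diagonal terms of the square have total expectation $|\Gamma_u^{-1/2}A|^2\le4k$.

Let $\tilde A_{ja}$ be the $n\times n$ slice of $\tilde A_j$ at index $a$ of the mode $u$. The off-diagonal terms sum to $(\tilde v\otimes\tilde v)^\top M(\tilde w\otimes\tilde w)$, where
$$M=\sum_{i\ne j}\sigma_i\sigma_jK_{ij},\qquad K_{ij}=\sum_a\tilde A_{ia}\otimes\tilde A_{ja}.$$
Now set $\lambda=k/n^2$, $V=\lambda I+\sum_{i,j}K_{ij}K_{ij}^\top$, and $V'=\lambda I+\sum_{i,j}K_{ij}^\top K_{ij}$. Direct expansion gives
$$(\tilde v\otimes\tilde v)^\top V(\tilde v\otimes\tilde v)=\lambda|\tilde v|^4+|H_{\tilde A}(\tilde v)|^2 .$$
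By (12), this has expectation $\lesssim k$. The same holds for $V'$ and $\tilde w$, which is independent of $\tilde v$. Consequently,
$$W\lesssim k+k\|\xi\|_2,\qquad\text{where }\xi=\|V^{-1/2}MV'^{-1/2}\|.\tag{13}$$

It remains to show that $\|\xi\|_2\lesssim\lambda^{-1/2}$. Let $q=r/2$ and $\tilde K_{ij}=V^{-1/2}K_{ij}V'^{-1/2}$, and bound $\xi$ by the Schatten $q$-norm. Its $q$th power has degree $r$ in $\sigma$, so we may take the signs to be fully independent.

At the cost of a factor $4$, we may then pass to $\sum_{i,j}\sigma_i\sigma'_j\tilde K_{ij}$, with $\sigma'$ an independent copy of $\sigma$. This is standard decoupling: average over bipartitions of the indices, and restore the missing terms by Jensen's inequality.

Applying (1) twice, as in [26], bounds the $L^q$ norm of this Schatten norm by $O(q)$ times the largest Schatten norm of four block matrices. Two of them place all the $\tilde K_{ij}$ in one row or in one column. As in Lemma 1, these have norm at most $\lambda^{-1/2}$, and their rank is at most $n^2$.

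The other two are $(\tilde K_{ij})_{i,j}$ and $(\tilde K_{ji})_{i,j}$. Before weighting, the first has entries
$$\sum_a\tilde A_{ia}[x,z]\,\tilde A_{ja}[x',z']$$
in row $(i,x,x')$ and column $(j,z,z')$. It factors into a map from indices $(j,z')$ to $(a,x')$, followed by a map from $(a,z)$ to $(i,x)$. Each factor is a flattening from (10), tensored with an identity. The second matrix factors in the same way, first from $(i,z)$ to $(a,x)$ and then from $(a,z')$ to $(j,x')$. So both have rank at most $kn^2$. After weighting, both have norm $\lesssim\lambda^{-1}k/W\le\lambda^{-1/2}$, by (8).

Since $(kn^2)^{1/q}\lesssim1$, we obtain $\|\xi\|_2\lesssim\lambda^{-1/2}=n/\sqrt k$. Then (13) gives $W\lesssim n\sqrt k$. ∎

*Proof of Theorem 3.* The cube reduces to the Gaussian case. Take $p$ to be multilinear, and multiply each $U_a$ by the absolute value of an independent standard Gaussian. Multiply each coefficient of degree $i$ by $(\pi/2)^{i/2}$. This preserves all correlations with $\sigma$ and increases $B$ by a factor of at most $(\pi/2)^{s/2}$.

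So let $U$ be Gaussian. We may assume $k\ge s$. The Hermite expansion gives $\mathbb E|\nabla^bg(U)|^2\le s^b\,\mathbb Eg(U)^2$ for every $g$ of degree at most $s$. For even $s$, the theorem therefore follows from Theorem 2 with $\ell=t=s/2$.

Let $s=2t+1$, and take $\sigma$ and $\nu_j$ as in Definition 1. Split $\nu_j^\top p$ into its Hermite component $g_j$ of degree $s$ and a remainder of degree at most $2t$. One of the two has correlation at least $\beta/2$ with $\sigma_j$. The even case bounds the number of indices for which the remainder does.

For the other indices, write $U=s^{-1/2}\sum_{i=1}^sU^{(i)}$ with independent standard Gaussian vectors $U^{(i)}$. Choose these to be conditionally independent of $\sigma$ given $U$. The conditional expectation of $U^{(1)}\otimes\dots\otimes U^{(s)}$ given $U$ is $s^{-s/2}$ times the Hermite tensor of order $s$. Hence
$$g_j(U)=\mathbb E\big[\langle E_j,U^{(1)}\otimes\dots\otimes U^{(s)}\rangle\mid U\big]$$
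for a fixed tensor $E_j$ with $|E_j|\le s^{s/2}B$.

Group the $s$ vectors as $u,v,w$. Then $\beta/2\le\mathbb E[\sigma_jg_j(U)]=\langle E_j,T_j\rangle$, so $|T_j|\ge\beta/(2s^{s/2}B)$. By Lemma 4, the number of these indices is $\lesssim(B/\beta)^2k^{t+1/2}$. ∎

## Appendix B: Complexity Analysis

We complete the proof of Theorem 1. Each estimate uses a fresh sample, so the functions constructed earlier may be treated as fixed. There are $O(d/\gamma^2)$ estimates, and $F\le(m+1)^{r-1}$ throughout. By Chebyshev's inequality and a union bound, it suffices to check that each estimate has polynomially bounded variance and needs only inverse polynomial accuracy.

*Line 1.* An update increases $|X-\hat X|^2$ pointwise by at most $(Z-h)^2$, whose $L^2$ norm is at most $(1+R)^2$. Hence $\mathbb E|X-\hat X|^4$ remains polynomial in $d$ and $1/\gamma$. Estimate the second moment matrix of $X-\hat X$ to within $(\gamma/32)^2$ in operator norm. This determines every $\|\nu^\top(X-\hat X)\|_2$ to within $\gamma/32$. Return if the largest estimate is at most $\epsilon-\gamma/16$. Otherwise take the top eigenvector for GIR, or the coordinate with the largest diagonal entry for GIS. The remaining slack permits an approximate eigenvector.

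*Line 2.* Both $J$ and its empirical version $\hat J$ are $\lambda$-strongly convex, with $2F$-Lipschitz gradients. The random part of a sample gradient has norm at most $2R\sqrt F$. Put $\zeta=\lambda^2/(4F)$. Polynomially many samples ensure $|\nabla\hat J(a^*)|\le\zeta$. Gradient descent finds $a$ with $|\nabla\hat J(a)|\le\zeta$ in polynomial time. Then $|a-a^*|\le2\zeta/\lambda$, and so $|\nabla J(a)|\le\lambda$.

*Line 3.* The fourth moment of $Z-h$ is at most $(1+R)^4$. Estimate $\|Z-h\|_2$ to within $\gamma/8$ and compare the estimate with $\epsilon-3\gamma/8$.

Finally, decoding replays the stored updates, at a cost of $O(rF+d)$ operations each. ∎
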